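\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{sassumption}{Assumption}
\renewcommand{\thesassumption}{S\arabic{sassumption}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}

\title{A Short Proof of Gaussian Asymptotics\\ for the Rectified AI Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

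\begin{abstract}
Choi and O'Hagan state a Gaussian limit for the posterior of a risk minimizer under a Dirichlet process prior whose base measure is fitted to calibration data and whose strength is proportional to the sample size. Their proof leads through two earlier papers to Newton's analysis of the weighted likelihood bootstrap. We give a self-contained proof in about two pages. Jensen's inequality and a birthday bound transfer ordinary laws of large numbers to the posterior, and the Gaussian limit is read off an exact characteristic function. One argument covers atomic and continuous base measures, base measures that change with the sample size, and artificial samples growing at any rate. We also show that the printed statement, taken literally, fails in two ways, and we supply conditions that repair it. For a fixed base measure with finite support, no condition is added.
\end{abstract}

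\section{Introduction}

A predictive model can supply prior information by serving as the base measure of a Dirichlet process (DP) prior \citep{OR}. \citet{CO} first correct, or \emph{rectify}, this base measure using $m$ calibration observations, and then give it weight $\gamma n$ against $n$ further observations. Their main result, Theorem 3.1, says that the posterior of a smooth risk minimizer is asymptotically normal with a sandwich covariance.

The result is easy to state, but its proof is spread over four sources. Choi and O'Hagan condition on the calibration sample and invoke Theorem 1 of \citet{OR}. That theorem is stated for an atomic base measure. Its proof applies the Lindeberg--Feller theorem to a score with two groups of Dirichlet weights, and otherwise follows \citet{LHW}, who in turn follow \citet{Newton}.

In this article we keep the classical outline of consistency, linearization and a limit theorem for the score, but we never analyze the weights. Our observation is that, once the data are averaged out, a few points sampled from a posterior draw are an ordinary i.i.d.\ sample unless two of them collide. By convexity, the posterior draw obeys the laws of large numbers of this small sample. This one comparison gives consistency of the estimator, consistency of the posterior, and convergence of both matrices in the sandwich. What remains is to expand $\log(1-ix)$ to second order.

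One qualification is needed. The assumptions of \citet{CO} contain no uniform law of large numbers for the base measure, and their moment conditions are not uniform in $m$. Either omission can make the conclusion false, so the literal statement has no proof. For a fixed base measure, we prove under their assumptions alone that the conclusion holds exactly when the posterior is consistent. We prove consistency with nothing added when the base measure has finite support, and under the missing law of large numbers in general. We prove the joint limit $n,m\to\infty$, at arbitrary relative rates, when the assumptions hold uniformly in $m$.

Section~\ref{sec:main} states the theorem and the comparison lemma. Section~\ref{sec:examples} verifies the conditions in examples and gives the two counterexamples. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Preliminaries: Two Facts About the Dirichlet Process}\label{sec:prelim}

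Observations $z=(x,y)$ lie in a standard Borel space, and $Pf=\int f\,\mathrm{d}P$. Let $F\sim\mathrm{DP}(N,G)$, with concentration $N$ and base probability measure $G$.

\textbf{The urn} \citep{BM}. Draw $\xi_1,\xi_2,\ldots$ independently from $F$. With $F$ integrated out, and given the earlier points, $\xi_j$ is a new draw from $G$ with probability $N/(N+j-1)$. Otherwise it repeats a uniformly chosen earlier point.

\textbf{The gamma formula} \citep[see][]{Ferguson}. If $S\sim\mathrm{Gamma}(N,1)$ is independent of $F$, then for real $u\in L^1(G)$,
\begin{equation}\label{eq:gamma}
\E\exp(iS\,Fu)=\exp\{-N\,G\log(1-iu)\}.
\end{equation}
Indeed, for a finite partition $(A_j)$ the variables $SF(A_j)$ are independent $\mathrm{Gamma}(NG(A_j),1)$, which gives \eqref{eq:gamma} for simple $u$. Both sides are continuous on $L^1(G)$, because $\E|S\,Fu|\le N\,G|u|$ and $x\mapsto\log(1-ix)$ is $1$-Lipschitz.

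\section{The Rectified AI Posterior}\label{sec:main}

Let $P_n$ be the empirical measure of $n$ i.i.d.\ observations from $P_0$, and fix $\gamma>0$. The rectified base measure $P_{\hat\eta_m}$ is fitted on an independent calibration sample. We condition on that sample and write $H=P_{\hat\eta_m}$.

In computation, $H$ may be replaced by the empirical measure $H_M$ of $M$ independent artificial draws from $H$ \citep{FLH}. Setting $H_\infty=H$ includes the exact posterior. Let $\cD$ denote the real and artificial observations, put $N=n(1+\gamma)$, and define
\[
Q=\frac{P_0+\gamma H}{1+\gamma},\qquad
Q_M=\frac{P_0+\gamma H_M}{1+\gamma},\qquad
G=\frac{P_n+\gamma H_M}{1+\gamma},\qquad
F\mid\cD\sim\mathrm{DP}(N,G).
\]
By conjugacy, $F$ is a posterior draw under the prior $\mathrm{DP}(\gamma n,H_M)$.

The loss $\ell_\theta$, $\theta\in\Theta\subset\mathbb{R}^d$, has gradient $g_\theta$ and Hessian $\dot g_\theta$ in $\theta$. It is bounded below, so after adding a constant we assume $\ell\ge1$. Let $\theta(P)$ minimize $P\ell_\theta$ over $\Theta$. As in the original statement, the minimizers we use are taken to exist and to be measurably chosen. Set
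\[
\tc=\theta(Q),\qquad \hat\theta=\theta(G),\qquad \theta^*=\theta(F),\qquad T=\sqrt N(\theta^*-\hat\theta),
\]
\[
J=Q\dot g_{\tc},\qquad I=Q(g_{\tc}g_{\tc}^\top),\qquad \Sigma=J^{-1}IJ^{-1}.
\]
For $M=\infty$, our $\tc,\hat\theta,J,I$ are the $\theta^\gamma_{0,m},\hat\theta^\gamma_{n,m},J_m,I_m$ of \citet{CO}. The finite-base covariance $\Sigma_M$ is defined like $\Sigma$, with $Q_M$ and $\theta(Q_M)$ in place of $Q$ and $\tc$.

\subsection{Theory}

The regularity conditions of \citet{CO} are restated in the appendix as Assumption~\ref{ass:S1}. They include a uniform law of large numbers under $P_0$. The following is a one-sided counterpart under $H$. Here and below, $\widehat P_k$ is the empirical measure of $k$ i.i.d.\ draws from a law $P$.

\begin{assumption}\label{ass:base}
For each $\delta>0$, $\PP\{\widehat H_k\ell_\theta\ge(1-\delta)H\ell_\theta\text{ for all }\theta\in\Theta\}\to1$ as $k\to\infty$.
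\end{assumption}

We call a family $\cB$ of base measures \emph{regular} if these conditions hold uniformly over it, as spelled out in Assumption~\ref{ass:S2}. In particular, $\{H\}$ is regular whenever $H$ satisfies Assumptions~\ref{ass:S1} and~\ref{ass:base}.

\begin{theorem}\label{thm:main}
Let $A\subset\mathbb{R}^d$ be a Borel set with Lebesgue-null boundary, and put
\[
\Delta=\big|\PP(T\in A\mid\cD)-\cN(0,\Sigma)(A)\big|.
\]
\begin{enumerate}
\item[(i)] If $\cB$ is regular, then $\sup_{H\in\cB}\E\Delta\to0$ as $\min(n,M)\to\infty$, where $M=\infty$ is allowed. This remains true with $\Sigma_M$ in place of $\Sigma$.
\item[(ii)] Suppose that for each $\delta>0$ there is a regular family that, for all large $m$, contains $P_{\hat\eta_m}$ with probability at least $1-\delta$. Then $\Delta\pto0$ as $\min(n,m,M)\to\infty$, with either covariance.
\item[(iii)] Fix $H$, let $M=\infty$ and $n\to\infty$, and suppose only Assumption~\ref{ass:S1}. Then $\Delta\pto0$ for all such $A$ if and only if $\theta^*\pto\tc$. This is always the case when $H$ has finite support.
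\end{enumerate}
\end{theorem}

Since $\Sigma$ is nonsingular, these sets $A$ are exactly the continuity sets of the original theorem. An artificial sample of fixed size is covered by (iii), applied to the base measure $H_M$.

All the averaging in the proof is done by the next lemma. Its expectations are over the observations as well as the posterior draw.

\begin{lemma}\label{lem:transfer}
Let $f_\theta(z)>0$ be jointly measurable, with $Qf_\theta<\infty$ for each $\theta\in\Theta$. Define the largest relative shortfall of a law $P$ by
\[
D(P)=\sup_{\theta\in\Theta}\Big(1-\frac{Pf_\theta}{Qf_\theta}\Big)_+\in[0,1].
\]
Each $R\in\{Q_M,G,F\}$ has mean measure $Q$, and for every $k\ge1$,
\[
\E D(R)\le\E D(\widehat Q_k)+k^2\Big(\frac1N+\frac1M\Big).
\]
\end{lemma}

The error term depends on neither the functions nor the base measure. This is why a changing base measure needs no separate argument.

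\section{Examples and Counterexamples}\label{sec:examples}

We first check the added conditions, and then show that neither can simply be dropped. Losses are written up to an additive constant.

\begin{example}\label{ex:base}\textbf{(Fixed base measures).}
If $H$ has finite support, Assumption~\ref{ass:base} is automatic, since
$\widehat H_k\ell_\theta/H\ell_\theta\ge\min_z\widehat H_k\{z\}/H\{z\}\pto1$,
with the minimum taken over the atoms. Because $H\ell_\theta\ge1$, it also holds whenever $\sup_\theta|\widehat H_k\ell_\theta-H\ell_\theta|\pto0$. This includes losses that are continuous on the compact set $\Theta$ and have an $H$-integrable envelope \citep[Example 19.8]{vdV}.
\end{example}

\begin{example}\textbf{(Linear regression).}
Let $\ell_\theta=(y-x^\top\theta)^2/2$ on a compact convex $\Theta$. Suppose that $P_0(xx^\top)$ is nonsingular, $\mathrm{Var}_{P_0}(Y\mid X)\ge\sigma^2>0$, and $P_0\|z\|^p<\infty$ for some $p>4$. The laws $H$ with $H\|z\|^p\le C$ and $\mathrm{dist}(\tc,\partial\Theta)\ge\rho>0$ form a regular family. Indeed, the risk is quadratic, and $J$ and $I/\sigma^2$ both dominate $P_0(xx^\top)/(1+\gamma)$. The envelopes are at most a multiple of $1+\|z\|^4$. Chebyshev's inequality for the entries of $\widehat H_k(zz^\top)$ gives Assumption~\ref{ass:base} uniformly. Thus part (ii) applies if $P_{\hat\eta_m}\|z\|^p=O_p(1)$ and $\tc$ converges in probability to an interior point.
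\end{example}

\begin{example}\label{ex:moving}\textbf{(The joint limit needs uniformity).}
Take $\gamma=1$, $M=\infty$, $\Theta=[-1,1]$ and $\ell_\theta(y)=(y-\theta)^2/2$. Let $P_0$ be uniform on $\{-1,1\}$, and for $m\ge2$ let
\[
P_{\hat\eta_m}=(1-m^{-2})\delta_0+\tfrac12m^{-2}(\delta_m+\delta_{-m}).
\]
This law has the same first two moments as $P_0$. Assumptions~\ref{ass:S1} and~\ref{ass:base} hold for every $m$, with $\tc=0$ and $J=I=1$.

Now set $n=m$, $u=y\ind\{|y|\le1\}$ and $v=y-u$. We have $\hat\theta=Gu$, and $\theta^*$ is the projection of $Fy$ onto $\Theta$. Hence $|T|\le\sqrt N|Fu-Gu|+\sqrt N F|v|$. The second term has mean $(2m)^{-1/2}$. By the urn with two draws, the first has conditional second moment $N\,\mathrm{Var}_G(u)/(N+1)\le1/2$. Every weak limit of $T$ therefore has second moment at most $1/2$, which excludes the asserted limit $\cN(0,1)$.
\end{example}

\begin{example}\label{ex:nonGC}\textbf{(A continuous base needs a further condition).}
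Keep $\gamma$, $M$ and $P_0$, let $H$ be uniform on $[2,3]$, and take $\Theta=[-1,2]$. Choose a Borel bijection from $(1,2]$ onto $[2,3]^{\mathbb N}$, and let $C_\theta$ be the set of terms of the sequence assigned to $\theta$. Define
\[
\ell_\theta(y)=
\begin{cases}
\tfrac12(y-\theta)^2\ind\{|y|=1\}+\ind\{y\in[2,3]\}, & \theta\le1,\\
2\cdot\ind\{y\in[2,3]\setminus C_\theta\}, & \theta>1.
\end{cases}
\]
Then $Q\ell_\theta$ equals $(3+\theta^2)/4$ for $\theta\le1$ and $1$ for $\theta>1$. Assumption~\ref{ass:S1} holds with $\tc=0$ and $J=I=1/2$, and $\hat\theta=P_ny\pto0$. However, $F$ is almost surely discrete \citep{BM}. Some $\theta>1$ therefore has $F\ell_\theta=0$, while $F\ell_\theta\ge F([2,3])>0$ for all $\theta\le1$. Thus $\theta^*>1$ almost surely, and $T$ diverges.
\end{example}

\section{Related Work}

The Gaussian limit is not ours. It was obtained for the weighted likelihood bootstrap by \citet{Newton}, for general losses by \citet{LHW}, and for priors of strength $\gamma n$ by \citet{OR}, before \citet{CO} formulated it for rectified base measures. Our account of Newton's thesis relies on these later papers. Linearizing the posterior score at $\hat\theta$ also comes from this line of work. \citet{LKR} prove a related result for exponentially tilted empirical likelihood, with prior strength $\gamma n$ and a growing artificial sample.

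Other routes to such limits include exchangeably weighted empirical processes \citep{PW,CH}. For the DP itself, \citet{RV} separate the prior part from the data part and apply the Lindeberg theorem to exponential weights. \citet{James} uses gamma representations when the concentration is large, and \citet{HP} treat the posterior distribution function with prior strength proportional to $n$. Formula~\eqref{eq:gamma} is classical and is closely tied to the identity of \citet{CR}.

Both ingredients of Lemma~\ref{lem:transfer} are also old. Comparing sampling schemes through Jensen's inequality goes back at least to \citet{Hoeffding}, and the collision bound is of the kind used by \citet{Freedman}. Example~\ref{ex:nonGC} adapts the familiar failure of the Glivenko--Cantelli property for the class of finite sets. Our contribution is to combine the two ingredients for the bounded functional $D$. Together with \eqref{eq:gamma}, this removes the need for weighted laws of large numbers, multiplier inequalities, a triangular-array central limit theorem, and any condition on $M/n$.

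\section{Conclusion}

The Gaussian limit of the rectified AI posterior follows from one comparison with i.i.d.\ sampling and one exact formula. The argument also shows which conditions must be controlled when the base measure is continuous or changes with the calibration sample.

\textbf{Limitations and future work.} Assumptions~\ref{ass:base} and~\ref{ass:S2} are sufficient, and we do not claim that they are necessary. Like the original theorem, ours requires sample splitting and a locally smooth loss, so it does not cover quantiles or rectifiers refitted on the inference data. The separate centering-bias formula of \citet[Theorem 3.2]{CO} is already proved by a direct Taylor expansion, and we offer no simplification of it.

\appendix
\section{Proofs}\label{sec:proofs}

Norms are Euclidean or Frobenius. The symbols $o_p$ and $O_p$ refer to the joint law of the observations and the posterior draw. We first restate Assumption S1 of \citet{CO} for a given $H$, adding their envelopes together into one function $L$.

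\begin{sassumption}\label{ass:S1}
\leavevmode
\begin{enumerate}
\item[(a)] The set $\Theta$ is compact and convex, $\ell$ is jointly measurable and bounded below, and $Q\ell_\theta<\infty$ for all $\theta$.
\item[(b)] The gap $c(\varepsilon)=\inf_{\|\theta-\tc\|\ge\varepsilon}Q\ell_\theta-Q\ell_{\tc}$ is positive for each $\varepsilon>0$, and $\sup_\theta|P_n\ell_\theta-P_0\ell_\theta|\pto0$.
\item[(c)] There is an open ball $U\subset\Theta$, with center $\tc$ and radius $\rho\le1$, on which $\ell_\theta(z)$ is three times continuously differentiable for $Q$-almost every $z$. On $U$, a $Q$-integrable $L$ bounds in absolute value all partial derivatives of orders one to three, and all products of a first and a second partial derivative.
\item[(d)] The matrix $J$ is nonsingular, and $I$ is finite and positive definite.
\end{enumerate}
\end{sassumption}

As $m$ varies, the original also asks that $\|J^{-1}\|=O_p(1)$, which holds in both counterexamples. It allows the gap condition to fail on calibration samples of vanishing probability, as does Theorem~\ref{thm:main}(ii).

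Put $W=\ell_{\tc}+\|g_{\tc}\|^2+2d^3L$, so that $W\ge1$ and $QW<\infty$. Let $B_\theta$ stand for either $\dot g_\theta$ or $g_\theta g_\theta^\top$. By (c) and the mean value theorem, $Q$-almost everywhere,
\begin{equation}\label{eq:env}
\|B_\theta\|\le W,\qquad\|B_\theta-B_{\tc}\|\le W\|\theta-\tc\|\qquad(\theta\in U).
\end{equation}

\begin{sassumption}[Regular family]\label{ass:S2}
Every $H\in\cB$ satisfies Assumption~\ref{ass:S1}. Over $H\in\cB$, the quantities $1/\rho$, $\|J^{-1}\|$, $\|I^{-1}\|$ and, for each $\varepsilon$, $1/c(\varepsilon)$ are bounded. The convergence in Assumption~\ref{ass:base} is uniform over $\cB$, and
\[
\tau(K):=\sup_{H\in\cB}Q(W\ind\{W>K\})\to0\qquad(K\to\infty).
\]
\end{sassumption}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Given $R$, draw $\xi_1,\ldots,\xi_k$ independently from $R$, with empirical measure $\widehat R_k$. Since $D$ is a supremum of affine functionals, Jensen's inequality gives $D(R)\le\E[D(\widehat R_k)\mid R]$.\footnote{Suprema over $\Theta$ of jointly measurable functions are universally measurable, so these expectations are defined on the completed probability space.} As $0\le D\le1$, it suffices to couple $(\xi_j)$ with an i.i.d.\ sample from $Q$ so that the two differ with probability at most $\binom k2(2/N+1/M)$. The case $k=1$ then also shows that $R$ has mean $Q$.

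For $R=G$, generate each $\xi_j$ by tossing a coin to select the real sample, with probability $1/(1+\gamma)$, or the artificial one, and then picking a uniform index in that sample. If $M=\infty$, an artificial point is just a new draw from $H$. Whenever an index is picked again, replace the point by a new draw from its source, $P_0$ or $H$. Given the coins and indices, the resulting points are independent, with laws determined by the coins. Hence they are i.i.d.\ from $Q$. Each of the $\binom k2$ pairs collides with probability at most $1/N+1/M$. For $R=Q_M$ the same holds, with real points always new.

For $R=F$, use the urn conditionally on $\cD$, and replace every repeat by a new draw from $G$. This changes the sample with probability at most $\sum_{j\le k}(j-1)/N=\binom k2/N$, and reduces to the case $R=G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take any sequence of triples $(n,M,H)$ with $\min(n,M)\to\infty$ and $H\in\cB$. It suffices to show that $\Delta\pto0$ along a subsequence. By Assumption~\ref{ass:S2}, $QW$ is bounded, so we may assume that $J$ and $I$ have nonsingular limits $J_*$ and $I_*$. Put $\Sigma_*=J_*^{-1}I_*J_*^{-1}$.

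Let $R\in\{Q_M,G,F\}$. Since $R$ has mean $Q$, we have $RW=O_p(1)$, and $R$ almost surely gives no mass to the null set in Assumption~\ref{ass:S1}(c). By \eqref{eq:env}, we may differentiate $R\ell_\theta$ twice under the integral on $U$.

\emph{Step 1: laws of large numbers.} Apply Lemma~\ref{lem:transfer} with $k\to\infty$ so slowly that $k^2(1/N+1/M)\to0$. First take a single function $0<f\le3W$. Since $\E Rf=Qf$, we have $\E D(R)=\E|Rf-Qf|/(2Qf)$, and likewise for $\widehat Q_k$. The lemma, followed by truncation at $W=K$, gives
\[
\E|Rf-Qf|\le\E|\widehat Q_kf-Qf|+o(1)\le3K/\sqrt k+6\tau(K)+o(1).
\]
As $K$ is arbitrary, the left side tends to zero. Writing a signed $f$ as $(2W+f)-2W$, we obtain
\begin{equation}\label{eq:lln}
Rf-Qf\pto0\qquad\text{for any nonrandom sequence of functions with }|f|\le W.
\end{equation}
Next take $f_\theta=\ell_\theta$. A sample from $Q$ consists of independent samples from $P_0$ and $H$, whose binomial proportions tend to $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. Since $\ell\ge1$, Assumptions~\ref{ass:S1}(b) and~\ref{ass:base} therefore give $D(\widehat Q_k)\pto0$. By the lemma, $D(R)\pto0$.

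\emph{Step 2: consistency and linearization.} By the definitions of $D$ and $\theta(R)$, and by \eqref{eq:lln},
\[
(1-D(R))\,Q\ell_{\theta(R)}\le R\ell_{\theta(R)}\le R\ell_{\tc}=Q\ell_{\tc}+o_p(1).
\]
Since $Q\ell_{\tc}$ is bounded and each $c(\varepsilon)$ is bounded away from zero,
\begin{equation}\label{eq:cons}
\theta(R)-\tc\pto0.
\end{equation}
Moreover, \eqref{eq:env} and \eqref{eq:lln} give, simultaneously for all $\theta\in U$,
\begin{equation}\label{eq:plug}
\|RB_\theta-QB_{\tc}\|\le\|\theta-\tc\|\,RW+o_p(1).
\end{equation}
With probability tending to one, $\hat\theta$ and $\theta^*$ lie in $U$, and then $Gg_{\hat\theta}=Fg_{\theta^*}=0$. Integrating $F\dot g_\theta$ along the segment between them and using \eqref{eq:plug},
\begin{equation}\label{eq:lin}
-\sqrt N\,Fg_{\hat\theta}=(J_*+o_p(1))\,T.
\end{equation}

\emph{Step 3: the characteristic function.} Let $\hat g=g_{\hat\theta}$ if $\hat\theta\in U$, and $\hat g=0$ otherwise. This function is determined by $\cD$. It satisfies $G\hat g=0$, $\|\hat g\|^2\le W$ and, by \eqref{eq:plug}, $G(\hat g\hat g^\top)\pto I_*$. For real $x$,
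\[
-\log(1-ix)=ix-x^2/2+r(x),\qquad|r(x)|\le x^2\min(1,|x|),
\]
because $r(0)=0$ and $r'(x)=-ix^2/(1-ix)$. Take an independent $S\sim\mathrm{Gamma}(N,1)$ and set $V=S\,F\hat g/\sqrt N$. For $t\in\mathbb{R}^d$, formula \eqref{eq:gamma} gives
\[
\E[e^{it^\top V}\mid\cD]
=\exp\Big\{-\tfrac12t^\top G(\hat g\hat g^\top)t+N\,G\,r\big(t^\top\hat g/\sqrt N\big)\Big\}.
\]
Since $G$ has mean $Q$, the remainder term has expected modulus at most $\|t\|^3K^{3/2}/\sqrt N+\|t\|^2\tau(K)$ for every $K$. The display therefore tends to $e^{-t^\top I_*t/2}$ in probability, and in $L^1$ because it is bounded.

Taking expectations and using L\'evy's continuity theorem shows that $V=O_p(1)$. As $S/N\pto1$, \eqref{eq:lin} yields $T=-J_*^{-1}V+o_p(1)$. Consequently, for every $t$,
\begin{equation}\label{eq:cf}
\E[e^{it^\top T}\mid\cD]\to e^{-t^\top\Sigma_*t/2}\qquad\text{in }L^1.
\end{equation}
To pass to the set $A$, put $a=\cN(0,\Sigma_*)(A)$. Suppose that, for some $\delta>0$, the event $E=\{\PP(T\in A\mid\cD)>a+\delta\}$ has probability at least $\delta$ along a subsequence. By \eqref{eq:cf} and L\'evy's theorem, the law of $T$ given $E$ tends to $\cN(0,\Sigma_*)$. Then $\PP(T\in A\mid E)\to a$, which contradicts the definition of $E$. Deviations below $a$ are excluded in the same way, so $\PP(T\in A\mid\cD)\pto a$. Finally, $\Sigma\to\Sigma_*$, and $\Sigma_M\pto\Sigma_*$ by \eqref{eq:cons} and \eqref{eq:plug} with $R=Q_M$. This proves (i).

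\emph{Parts (ii) and (iii).} In (ii), condition on the independent calibration sample. For large $m$, the unconditional mean of $\Delta$ is at most $\delta+\sup_{H\in\cB}\E\Delta$, and (i) applies.

In (iii), note that Assumption~\ref{ass:base} was used only to obtain \eqref{eq:cons}. For $M=\infty$, Assumption~\ref{ass:S1}(b) gives $D(G)\pto0$ directly, and hence $\hat\theta\pto\tc$. If also $\theta^*\pto\tc$, the rest of the proof is unchanged. Conversely, if $\Delta\pto0$ for all balls $A$, then $T=O_p(1)$ and so $\theta^*\pto\tc$. For finitely supported $H$, Example~\ref{ex:base} shows that $\{H\}$ is regular, and (i) applies.
\end{proof}

\end{document}
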